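# On Estimating the Average Degree Faster than the Mixing Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A crawler that estimates the average degree of an $n$-node network by a random walk waits $O(\tau\log n)$ sequential rounds, where $\tau$ is the relaxation time. We ask whether parallel queries can shorten this wait without reading most of the network. We show that they can, and that the threshold is $\sqrt n$ queries.

For every $\eta>0$ there is a small $c>0$ such that $n^{1/2+\eta}$ queries in $O(\tau^{1-c}\log n)$ rounds give a $(1\pm\epsilon)$-approximation from any seed. This holds for every connected undirected graph with $\tau\le\exp((\log n)^{1/6})$ and $d_{\rm avg}/\epsilon\le\exp(\sqrt{\log n})$, given upper bounds on these parameters and on $n$. With $n^{1/2-\eta}$ queries, $\Omega(\tau\log n)$ rounds are necessary for $\tau$ in this range above a constant, even on bounded-degree graphs. The upper bound comes from a procedure that fast-forwards the lazy random walk on any bounded-degree graph, without any mixing assumption.

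## 1. INTRODUCTION

Many networks can be accessed only by crawling: we start at a seed and request the neighbor lists of nodes whose names we have seen. Dasgupta, Kumar, and Sarlós [9] showed that the average degree can be estimated from very few samples, and that a random walk can supply them. The length of that walk is proportional to the inverse spectral gap, which leaves mixing as the main obstacle. Later work showed that the dependence of the number of queries on the mixing time is unavoidable [7].

A crawler also pays in *rounds*. It can send many requests at once, but it cannot request a node before it learns the name. Two strategies are known:

- Random walks use few queries and $O(\tau\log n)$ rounds. Running many walks side by side does not shorten any of them.
- Breadth-first search uses only $O(\sqrt\tau\log n)$ rounds, since this bounds the diameter. It reads the wh\ole graph.

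The question is whether a crawler can be both sublinear and faster than the mixing time. We determine the number of queries at which this becomes possible.

**Our results.** Throughout, $\eta\in(0,1/2)$ is fixed, $n$ is large, and constants may depend on $\eta$.

**THEOREM 1.** *There is $c=c(\eta)>0$ with the following property. Suppose the crawler is given $n,\tau,U,\epsilon$ with $1\le\tau\le\exp((\log n)^{1/6})$, $0<\epsilon<1$ and $U/\epsilon\le\exp(\sqrt{\log n})$. Let $G$ be connected, with at most $n$ nodes, relaxation time at most $\tau$, and $d_{\rm avg}\le U$. From any seed, using*
$$n^{1/2+\eta}\ \text{queries in}\ O(\tau^{1-c}\log n)\ \text{rounds},$$
*the crawler obtains, with probability $1-O(1/n)$, $(1\pm\epsilon)$-approximations of $d_{\rm avg}$ and of the numbers of nodes and edges. It also obtains a node whose law is within $\epsilon$ of uniform in total variation.*

**THEOREM 2.** *There is a constant $\tau_0$ such that the following holds for $\tau_0\le\tau\le n^{\eta/4}$. Suppose a crawler makes at most $n^{1/2-\eta}$ queries. Suppose it approximates $d_{\rm avg}$ within a factor of $2$, with probability $2/3$, on all connected graphs with at most $n$ nodes, maximum degree at most $20$ and relaxation time at most $\tau$. Then it uses $\Omega(\tau\log n)$ rounds.*

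Thus, in the common range of $\tau$, parallelism gains only a constant factor with $n^{1/2-\eta}$ queries, and a power of $\tau$ with $n^{1/2+\eta}$ queries.

Theorem 1 follows from a statement that does not involve mixing. A *sparse chain* is a symmetric stochastic matrix $P$ with diagonal entries at least $1/2$ and $O(1)$ nonzero entries per row. A query to a known state returns its row. Write $p_s(x,y)=P^s(x,y)$ and $\epsilon_0=\exp(-2\sqrt{\log n})$.

**THEOREM 3.** *There is $c=c(\eta)>0$ with the following property. Let $P$ be a sparse chain on at most $n$ states, and let $\log n\le T\le\exp(2(\log n)^{1/6})$. Each of the following takes at most $n^{1/2+\eta}$ queries and $O\big(T\,(T/\log n)^{-c}\big)$ rounds.*

1. *Given $x$, sample from a law within $\epsilon_0$ of $p_T(x,\cdot)$ in total variation.*
2. *Given $x,y$, estimate $p_T(x,y)$ to within $\epsilon_0(p_T(x,y)+1/n)$, with probability at least $1-n^{-3}$.*

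The exponent we obtain is small, $c=\exp(-O(1/\eta))$. Our bounds concern queries and rounds. We do not claim that the computation between queries is sublinear.

**Overview.** Consider a stretch of the walk and the transition probabilities of its first and last thirds.

If both are small, polynomial extrapolation shows that a slightly shorter walk has a fair chance of reaching the same endpoint. We can then run many shorter walks and select one by rejection sampling. If one of the two probabilities is large, that third stays in a smaller part of the graph, and by recursion it can be simulated faster.

Either way we save a fixed fraction of the time. We repeat this at $\Theta(\log(T/\log n))$ scales, and the savings multiply. The acceptance probabilities are estimated from collisions, which is the source of the $\sqrt n$. Estimating them takes longer than the time saved, so the crawler continues from all candidates while it waits.

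## 2. RELATED WORK

**Estimation by crawling.** Random walks have been used to estimate the average degree [9], the size [14, 3], and other averages [11]. Chierichetti and Haddadan [7] proved tight query bounds in terms of the mixing time. These algorithms wait for a walk to mix. Nazi et al. [17] proposed stopping a walk early and correcting it by rejection with estimated probabilities. We use this idea too, but a general guarantee needs the recursion described above.

**Faster simulation of walks.** A long walk can be produced in few rounds by stitching short walks that start all over the graph [8, 16, 13]. Biswas, Pyne, and Rubinfeld [4] sample positions of a walk in sublinear time using uniformly random nodes. A crawler has neither kind of access. Quantum fast-forwarding [1] takes about $\sqrt T$ steps to prepare a state proportional to $p_T(x,\cdot)$, with a success probability that can be as small as $1/n$. We know of no earlier classical crawler that saves a power of $\tau$ in rounds on general graphs with $n^{1-\Omega(1)}$ queries.

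**Techniques.** Approximating powers of $P$ by polynomials of lower degree goes back at least to Carne [6]; see [19]. Bidirectional estimation of transition probabilities appears in [2]. Our version alternates between the two sides so that it can use accelerated walks. Speculative execution of a Markov chain appears in [5]. The coupling with a tree in our lower bound follows Goldreich and Ron [12].

## 3. PRELIMINARIES

Graphs are simple and undirected unless stated otherwise, and $d_{\rm avg}=2|E|/|V|$. The relaxation time is $1/(1-\lambda_2)$, where $\lambda_2$ is the second largest eigenvalue of the simple random walk.

A query to a node returns the names of its neighbors. A *round* is a batch of queries to names known before the round. When procedures run side by side, their queries add and the number of rounds is the maximum. All our bounds on queries and rounds are worst-case. Every call to a procedure uses fresh randomness.

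A sparse chain has spectrum in $[0,1]$ and satisfies $p_j\le2^{s-j}p_s$ for $j\le s$. A sampler may return the failure symbol $\bot$, which is passed on by any sampler started from it. The *law* of a sampler is the substochastic matrix of its other outputs.

For nonnegative matrices we write $M\approx_{\xi,\theta}M^*$ if, entrywise,
$$(1-\xi)M^*-\theta\le M\le M^*.$$
Suppose $M_i\approx_{\xi_i,\theta_i}M_i^*$ for $i=1,2$, and each $M_i^*$ has row and column sums at most $1$. Replacing one factor at a time gives
$$M_1M_2\approx_{\xi_1+\xi_2,\ \theta_1+\theta_2}M_1^*M_2^*.\tag{1}$$

We use three known results.

**THEOREM 4 (BERNSTEIN).** *Let $\bar Y$ be the average of $W$ independent copies of $Y\in[0,a]$, and let $\mu=\mathbb EY$. For $0<\xi\le1$ and $\theta>0$,*
$$\Pr\big[|\bar Y-\mu|>\xi(\mu+\theta)\big]\le2\exp\big(-3W\xi^2\theta/(8a)\big).$$

**THEOREM 5 (CARNE–VAROPOULOS [6]).** *The simple random walk on a regular multigraph satisfies $p_s(x,y)\le2\exp(-{\rm dist}(x,y)^2/(2s))$.*

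**THEOREM 6 (FRIEDMAN [10]).** *The $4$-regular multigraph formed by two independent uniform permutations of $r$ points has second adjacency eigenvalue at most $3.5$, with probability $1-O(1/r)$.*

In particular, $4$-regular multigraphs with spectral gap $\Omega(1)$ exist in every size.

## 4. FAST-FORWARDING A RANDOM WALK

In this section we prove Theorem 3.

### 4.1 Parameters and invariant

Fix the constants
$$B=\lceil5120/\eta\rceil,\qquad\Lambda=16\cdot3^B+1,\qquad\sigma=\frac2{\Lambda B},\qquad\lambda=24\Lambda B.$$
The recursion has $K=\lceil\log_\lambda(2T/\log n)\rceil$ levels. Put
$$h=\Big\lfloor\frac{\eta\log_3n}{40K}\Big\rfloor,\qquad N=3^h,\qquad\gamma=\frac\sigma{\log N},\qquad t_k=\Lambda h\lambda^k,\qquad v_k=e^{-k/(8\Lambda)}.$$
Note that $N^\gamma=e^\sigma$ and $t_kv_k\ge1$.

Let $\bar g=\lceil2\log n/\log N\rceil$. Define accuracies $\xi_k,\zeta_k$ by
$$\zeta_k=(63T)^{\bar g}\xi_k,\qquad\xi_{k+1}=20T\zeta_k,\qquad\zeta_K=\epsilon_0/2.$$
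The bound on $T$ gives $K,\bar g=O((\log n)^{1/6})$, $\log(1/\xi_0)=O(\sqrt{\log n})$ and $\log N=\Omega((\log n)^{5/6})$. Hence
$$(T\log n/\xi_0)^{O(\bar g)}=N^{o(1)}.\tag{2}$$
We use (2) to absorb lower-order factors into powers of $N$.

We construct samplers $\mathsf{Walk}_k(x,s,\theta)$ for $k=0,\dots,K$. Here $s$ is the length of the walk, and the *threshold* $\theta$ is the size of the transition probabilities that may be ignored.

**Invariant $I_k$.** *For all integers $0\le s\le T$ and all $\theta\ge n^{-2}N^{5k}$, the sampler $\mathsf{Walk}_k(\cdot,s,\theta)$ has law $\approx_{\xi_k,\theta}P^s$ and uses at most*
$$(s+12t_k)\,v_k\theta^{-\gamma}\ \text{ rounds and }\ A_k\theta^{-1/2}\ \text{ queries, where }A_k=TN^{20k}.$$

For $\theta\ge1$ the sampler returns $\bot$ at once. For $\theta<1$, $\mathsf{Walk}_0$ is the ordinary walk. So $I_0$ holds.

The factor $\theta^{-\gamma}$ says that a sampler with a larger threshold runs faster. This is what will pay for the parts of a walk that cannot be shortened.

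### 4.2 The Estimate procedure

We first use $\mathsf{Walk}_k$ to estimate transition probabilities. Fix $\theta<1$, let $\theta_g=\theta N^g$, and let $g_0$ be the least integer with $\theta_{g_0}\ge1$. With operations taken entrywise, define the symmetric matrices
$$u_{g,r}=(P^r-\theta_g)_+.$$
For $g<g_0$ define also
$$\ell_{g,0}=\min(I,\theta_{g+1}),\qquad\ell_{g,r}=Pu_{g+1,r-1}-u_{g+1,r}\quad(r\ge1).$$
For $r\ge1$ we have $\ell_{g,r}=\min(P^r,\theta_{g+1})-P\min(P^{r-1},\theta_{g+1})$. Concavity of the minimum and a telescoping sum give
$$0\le\ell_{g,r}\le\min(P^r,\theta_{g+1}),\qquad P^j=u_{g+1,j}+\sum_{i=0}^jP^i\ell_{g,j-i}.\tag{3}$$

This is a discrete form of Tanaka's formula. It expresses probabilities of size $\theta_g$ through probabilities above $\theta_{g+1}$ and averages of terms bounded by $N\theta_g$. About $N$ samples therefore suffice for each average.

Let $\delta=2^{-T}n^{-3}$ and $W=\lceil CN\xi_k^{-2}(T+\log n)\rceil$, for a large constant $C$. A *record* is a pair consisting of a state and an elapsed time.

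**Algorithm 1: $\mathsf{Estimate}_k(x,y,s,\theta)$.**

1. Start two lists of records, $\{(x,0)\}$ and $\{(y,0)\}$. In step $g=0,\dots,g_0-1$, the first list is *active* if $g$ is even and the second if $g$ is odd.

2. In step $g$, for each active record $(z,e)$ and each $0\le i\le s-e$, call $\mathsf{Walk}_k(z,i,\theta_g/N)$ independently $W$ times. Query every output $Z\ne\bot$. Add to the active list the record $(Z,e+i)$ and, if $e+i<s$, the records $(Z',e+i+1)$ with $P(Z,Z')>0$. Each call starts as soon as its record is known.

3. Set $\hat u_{g_0,\cdot}=0$. For $g=g_0-1,\dots,0$, consider every pair of records $(z,e),(z',e')$ from the two lists as they stood before step $g$, with $(z,e)$ active and $j=s-e-e'\ge0$. Compute
$$\hat p=\hat u_{g+1,j}(z,z')+\sum_{i=0}^j\frac1W\sum_Z\hat\ell_{g,j-i}(Z,z'),\qquad\hat u_{g,j}(z,z')=(\hat p-\theta_g)_+.$$
The inner sum runs over the outputs $Z\neq\bot$ of the calls in step $g$ with this record and this $i$. The value $\hat\ell_{g,0}=\ell_{g,0}$ is known. For $r\ge1$, obtain $\hat\ell_{g,r}$ by putting $\hat u_{g+1,\cdot}$ in the definition of $\ell_{g,r}$ and clipping to $[0,\theta_{g+1}]$.

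4. Return the value $\hat p$ computed for $g=0$.

The records added in step $g$ supply every value $\hat u_{g+1,\cdot}$ that is needed. The order of the two states does not matter, because $u_{g,r}$ is symmetric.

**LEMMA 7.** *Assume $I_k$, and let $s\le T$ and $n^{-2}N^{5k+1}\le\theta<1$. With probability at least $1-\delta$, $\mathsf{Estimate}_k$ returns $\hat p\ge0$ with*
$$|\hat p-p_s(x,y)|\le\zeta_k\,(p_s(x,y)+\theta).$$
*It uses at most $(s+t_{k+1})\,v_k(\theta/N)^{-\gamma}$ rounds and $N^2A_k\theta^{-1/2}$ queries.*

PROOF. *Queries.* We have $g_0\le\bar g$. A step multiplies the size of the active list by at most $Nw$, where $w=(T\log n/\xi_0)^{O(1)}$. Before step $g$ the active list has been extended $\lfloor g/2\rfloor$ times, so step $g$ makes at most $(Nw)^{g/2+1}$ calls. Each call, with its final query, costs at most $2A_k\theta^{-1/2}N^{(1-g)/2}$. The total is at most $2\bar gw^{\bar g}N^{3/2}A_k\theta^{-1/2}$, and (2) gives the claim.

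*Rounds.* A record is reached through at most one call from each step, and the lengths $i_g$ of these calls sum to at most $s$. The call in step $g$, with its final query, takes at most
$$(i_g+24t_k)\,v_k(\theta/N)^{-\gamma}e^{-\sigma g}$$
rounds. Since $\sum_ge^{-\sigma g}\le2/\sigma$ and $48t_k/\sigma=t_{k+1}$, the claim follows.

*Accuracy.* Write $\xi=\xi_k$ and $\beta_g=(63T)^{g_0-g}\xi\le\zeta_k$. For a state $z'$ and $r\le T$, consider the two functions
$$Z\mapsto\ell_{g,r}(Z,z'),\qquad Z\mapsto\min\{2\beta_{g+1}p_r(Z,z'),\ \theta_{g+1}\},$$
both set to $0$ at $\bot$. They are deterministic and take values in $[0,N\theta_g]$. Apply Theorem 4 to each group of $W$ calls, each $r$, and each state $z'$ of the chain. There are $n^{O(1)}$ choices. So with probability $1-\delta$, every such sample mean in step $g$ is within $\xi(\mu+\theta_g)$ of its expectation $\mu$. Assume this event.

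We prove by downward induction on $g$ that $|\hat u_{g,j}-u_{g,j}|\le\beta_gp_j$ for all computed entries. This is clear for $g=g_0$. Given the claim for $g+1$, the second function above bounds $|\hat\ell_{g,r}-\ell_{g,r}|(Z,z')$.

Fix a pair of records, put $p=p_j(z,z')$, and fix $i$. The $i$-th average in $\hat p$ differs from $(P^i\ell_{g,j-i})(z,z')$ for three reasons.

- The sampler is inexact. This contributes at most $\xi p+\theta_g/N\le\xi(p+\theta_g)$, by $I_k$ and $\ell_{g,r}\le P^r$.
- The sample mean of $\ell$ fluctuates. This contributes at most $\xi(p+\theta_g)$.
- We use $\hat\ell$ in place of $\ell$. The second function has expectation at most $2\beta_{g+1}p$, so this contributes at most $4\beta_{g+1}p+\xi\theta_g$.

Sum over $i$, add the error in $\hat u_{g+1,j}$, and use (3). We get
$$|\hat p-p|\le(T+2)(3\xi+4\beta_{g+1})(p+\theta_g)\le\tfrac13\beta_g(p+\theta_g).$$
If $p\le\theta_g/2$, then $\hat p\le\theta_g$, so $\hat u_{g,j}(z,z')=u_{g,j}(z,z')=0$. Otherwise the right side is at most $\beta_gp$. This completes the induction. The displayed bound for $g=0$ is the assertion. □

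### 4.3 Shortcuts

For the next three subsections, assume $I_k$ for some $k<K$, and fix $n^{-2}N^{5k+5}\le\theta<1$. Write
$$t=t_{k+1},\qquad\phi=\theta/N,\qquad\rho=N^B,\qquad\xi=\xi_k,\qquad\zeta=\zeta_k.$$
Let $J=\{((\Lambda-2)h+i)\lambda^{k+1}:0\le i<h\}$. Every $j\in J$ is at most $t-t/\Lambda$.

The next lemma says that if the first and last thirds of a walk have small transition probabilities, then the middle third can be shortened. The price is $N^2$, which is much smaller than $\rho$.

**LEMMA 8.** *Let $0\le D\le\min(P^t,4\rho\phi)$ entrywise. Then, entrywise,*
$$DP^tD\le N^2\sum_{j\in J}P^{2t+j}+\phi.$$

PROOF. Let $f(z)=\sum_{i<h}\binom{2h}i(z-1)^i$, the Taylor polynomial of $z^{2h}$ at $1$. The absolute values of its coefficients sum to at most $\sum_i\binom{2h}i2^i\le9^h=N^2$.

On $[0,1]$, Taylor's theorem gives $|z^{2h}-f(z)|\le4^h(1-z)^h$. Also $z^{\Lambda-2}(1-z)\le1/(\Lambda-1)$. Hence
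$$\big|z^{\Lambda h}-z^{(\Lambda-2)h}f(z)\big|\le\Big(\frac4{\Lambda-1}\Big)^h\le\frac1{4\rho}.$$
Substituting $P^{\lambda^{k+1}}$ for $z$ gives $P^t=\sum_{j\in J}c_jP^j+F$, where $|c_j|\le N^2$ and $F$ has operator norm at most $1/(4\rho)$.

Every row and column of $D$ has sum at most $1$, and so has squared Euclidean norm at most $4\rho\phi$. Thus the entries of $DFD$ are at most $\phi$. Finally, $0\le DP^jD\le P^{2t+j}$. □

### 4.4 The Leap procedure

The procedure $\mathsf{Leap}$ simulates $3t$ steps. We use it only when $3t\le T$. It calls two kinds of walk:

- a *slow* walk is $\mathsf{Walk}_k$ with threshold $\phi$;
- a *fast* walk is $\mathsf{Walk}_k$ with length $t$ and threshold $\rho\phi/N$.

We say that a pair $(z,z')$ *passes* if a fresh call to $\mathsf{Estimate}_k(z,z',t,\phi)$ returns at least $2\rho\phi$. Let
$$M=\lceil\zeta^{-4}\rceil,\qquad M'=\lceil(1+5\zeta)M\rceil,\qquad L=(N^3+2)M\le N^4.$$

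**Algorithm 2: $\mathsf{Leap}(x)$.** Run $L$ independent trials side by side.

1. *Propose.* Each trial produces a candidate $y$ in one of three ways.
   - (a) With probability $N^3/(N^3+2)$, pick a uniform $j\in J$ and let $y=\mathsf{Walk}_k(x,2t+j,\phi/N^3)$.
   - (b) With probability $1/(N^3+2)$, take a fast walk from $x$ to $z$, then a slow walk of length $2t$ from $z$ to $y$.
   - (c) With probability $1/(N^3+2)$, take two slow walks of length $t$, from $x$ to $z$ and from $z$ to $z'$. Then take a fast walk from $z'$ to $y$.

2. *Test.* All estimates in this step run side by side. A candidate $y\ne\bot$ of type (a) is always *valid*. One of type (b) is valid if $(x,z)$ passes. One of type (c) is valid if $(x,z)$ does not pass and $(z',y)$ passes. Compute
$$\hat p=\mathsf{Estimate}_k(x,y,3t,\phi),\qquad\hat q=\frac1h\sum_{j\in J}\mathsf{Estimate}_k(x,y,2t+j,\phi/N^3).$$
Accept a valid candidate with probability
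$$\alpha=\frac{(\hat p-\phi)_+}{N^3\hat q+\hat p+\phi}.$$

3. *Select.* Pick a uniform $i\in\{1,\dots,M'\}$. Return the $i$-th accepted candidate, or $\bot$ if there is none.

**LEMMA 9.** *The law of $\mathsf{Leap}$ is $\approx_{14\zeta,\,11\phi}P^{3t}$.*

PROOF. *Valid candidates.* Let $\chi(z,z')$ be the probability that $(z,z')$ passes. Define $H=\chi\circ P^t$ and $D=(1-\chi)\circ P^t$, where $\circ$ is the entrywise product.

By Lemma 7, $\chi\le\delta$ where $p_t<\rho\phi$, and $1-\chi\le\delta$ where $p_t>4\rho\phi$. Since $\delta\le\phi$, the matrix $D$ satisfies the hypothesis of Lemma 8.

A fast walk whose endpoints pass has law $\approx_{2\xi,\phi}H$. Indeed, where $p_t\ge\rho\phi$, its additive error $\rho\phi/N$ is at most $\xi p_t$. Elsewhere $H\le\phi$. A slow walk of length $t$ whose endpoints do not pass has law $\approx_{\xi,\phi}D$.

By (1), the laws of valid candidates of types (b) and (c) therefore sum to a matrix
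$$\approx_{4\xi,\,5\phi}\ HP^{2t}+DP^tH\ =\ P^{3t}-DP^tD.$$

Fix $x,y$, and put
$$p=p_{3t}(x,y),\qquad q=\frac1h\sum_{j\in J}p_{2t+j}(x,y),\qquad S=N^3q+p.$$
Lemma 8 gives $(DP^tD)(x,y)\le hN^2q+\phi\le\xi N^3q+\phi$.

Let $\omega$ be $N^3+2$ times the probability that a trial produces $y$ as a valid candidate. Type (a) contributes between $(1-\xi)N^3q-\phi$ and $N^3q$ to $\omega$. Adding the three types,
$$(1-4\xi)S-7\phi\le\omega\le S.\tag{4}$$
So, although the kernels $H$ and $D$ are unknown, $\omega$ is close to a quantity that we can estimate.

*Acceptance.* Except with probability $(h+1)\delta$, the estimates satisfy
$$|\hat p-p|\le\zeta(p+\phi),\qquad|\hat S-S|\le\zeta(S+2\phi),$$
where $\hat S=N^3\hat q+\hat p$. On this event $(\hat p-\phi)_+\le(1+\zeta)p$ and $\hat S+\phi\ge(1-\zeta)S$. Hence $\omega\alpha\le(1+3\zeta)p$.

On the same event, (4) gives $\omega\ge(1-5\zeta)(\hat S+\phi)-9\phi$. Since $\alpha\le1$,
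$$\omega\alpha\ge(1-5\zeta)(\hat p-\phi)_+-9\phi\ge(1-6\zeta)p-11\phi.$$

The exceptional event adds at most $(h+1)\delta S\le\zeta p$ to $\omega\,\mathbb E\alpha$, because $q\le2^Tp$. So a trial accepts $y$ with probability $a(y)/(N^3+2)$, where
$$(1-7\zeta)p-11\phi\le a(y)\le(1+4\zeta)p.$$

*Selection.* Condition on a given trial accepting $y$. The number of other accepted trials is binomial with mean at most $(1+4\zeta)M$. By Chebyshev's inequality it is below $M'$ with probability at least $1-\zeta$. So the given trial is selected with probability between $(1-\zeta)/M'$ and $1/M'$.

Summing over the trials, $y$ is returned with probability between $(1-\zeta)a(y)M/M'$ and $a(y)M/M'$. Since $1-6\zeta\le M/M'\le1/(1+5\zeta)$, the lemma follows. □

**LEMMA 10.** *Let $v=v_k(\theta/N^5)^{-\gamma}$ and $R=\lfloor3t(1-\frac1{4\Lambda})v\rfloor$. Then $\mathsf{Leap}$ knows all its candidates after $R$ rounds and its selection after $3R$ rounds. It makes at most $N^9A_k\theta^{-1/2}$ queries.*

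PROOF. Every call to $\mathsf{Walk}_k$, including those inside $\mathsf{Estimate}_k$, has threshold at least $\theta/N^5$. A call of length $s$ thus takes at most $(s+12t_k)v$ rounds.

A fast walk has a threshold larger than $\theta/N^5$ by a factor of at least $N^B$. This multiplies its round bound by at most $e^{-\sigma B}=e^{-2/\Lambda}\le1-1/\Lambda$.

Type (a) therefore saves $t/\Lambda$ steps by being shorter, and types (b) and (c) save as much by their fast third. Every candidate is known within
$$(3t-t/\Lambda+36t_k)\,v\le3t\Big(1-\frac1{4\Lambda}\Big)v$$
rounds. By Lemma 7, the tests take at most $4tv\le2R$ further rounds.

A trial makes at most three calls to $\mathsf{Walk}_k$ and $h+3$ calls to $\mathsf{Estimate}_k$. All have threshold at least $\theta/N^4$, so together they cost at most $N^5A_k\theta^{-1/2}$ queries. There are at most $N^4$ trials. □

### 4.5 Query and round complexity of Walk

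Waiting for each selection would lose more than $\mathsf{Leap}$ gains. We therefore overlap consecutive leaps.

**Algorithm 3: $\mathsf{Walk}_{k+1}(x,s,\theta)$.** Let $b=\lfloor s/(3t)\rfloor$.

1. Stage $1$ runs $\mathsf{Leap}(x)$, if $b\ge1$.
2. For $i=2,\dots,b$, stage $i$ starts after $(i-1)R$ rounds. It runs an independent copy of $\mathsf{Leap}$ from every *live* candidate of stage $i-1$. A candidate is live unless a completed selection has passed over it or one of its ancestors.
3. Follow the selections from $x$ through the $b$ stages. From the resulting state, take a slow walk of length $s-3tb$ and return its output.

**LEMMA 11.** *$I_k$ implies $I_{k+1}$.*

PROOF. The copies of $\mathsf{Leap}$ are independent. So the law of the output is the product of $b$ copies of the law in Lemma 9 and the law of a slow walk. By (1), the relative error is at most $14T\zeta+\xi\le\xi_{k+1}$. The additive error is at most $(11T+1)\phi\le\theta$.

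The selections are complete after $(b+2)R$ rounds. The last walk takes at most $4tv\le2R$ more. The total is at most
$$(b+4)R\le(s+12t)\Big(1-\frac1{4\Lambda}\Big)e^{5\sigma}v_k\theta^{-\gamma}\le(s+12t_{k+1})\,v_{k+1}\theta^{-\gamma},$$
where we used $5\sigma\le1/(8\Lambda)$.

When stage $i$ starts, the selections of all stages up to $i-3$ are complete. Each stage therefore runs at most $L^2\le N^8$ copies of $\mathsf{Leap}$. Including the last walk, the number of queries is at most
$$(TN^{17}+N)A_k\theta^{-1/2}\le A_{k+1}\theta^{-1/2}.\qquad\square$$

PROOF OF THEOREM 3. Take $\theta=n^{-1-\eta/2}$. Since $N^{20K}\le n^{\eta/2}$, we have $\theta\ge n^{-2}N^{5K+1}$. Run $\mathsf{Walk}_K(x,T,\theta)$ for the first claim and $\mathsf{Estimate}_K(x,y,T,\theta)$ for the second.

The sampler's law is bounded above by $p_T(x,\cdot)$ and misses mass at most $\xi_K+n\theta\le\epsilon_0$. The accuracy of the estimate follows from Lemma 7. Each procedure makes at most $TN^{20K+2}\theta^{-1/2}\le n^{1/2+\eta}$ queries.

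For the rounds, use $\theta/N\ge n^{-2}$ and $\log N\ge\eta\log n/(80K)$. Then
$$(\theta/N)^{-\gamma}\le\exp(160\sigma K/\eta)\le\exp\big(K/(16\Lambda)\big).$$
Also $12t_K\le t_{K+1}=O(T)$. Each procedure thus takes $O(Te^{-K/(16\Lambda)})$ rounds. This is the stated bound, with $c=1/(16\Lambda\log\lambda)$. □

## 5. ESTIMATING THE AVERAGE DEGREE

To handle arbitrary degrees we pass to a sparse chain on directed edges, as in the replacement product [18].

PROOF OF THEOREM 1. Let $X$ be the set of ordered pairs $(v,w)$ of adjacent nodes. Then $|X|=2|E|\le n':=\lceil nU\rceil=n^{1+o(1)}$. Let $F$ swap $(v,w)$ and $(w,v)$. On the pairs with first coordinate $v$, place a fixed $4$-regular expander of size $\deg(v)$, and let $Z$ be the random walk on the union of these expanders. Then
$$P=\tfrac12I+\tfrac14F+\tfrac14Z$$
is a sparse chain. One query to $v$ reveals the row of $(v,w)$.

We bound its gap. Let $\Pi$ average over pairs with the same first coordinate. On the range of $\Pi$, the operator $\Pi F\Pi$ is the simple random walk on $G$. For $f$ of mean zero and $f'=f-\Pi f$,
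$$\|\Pi f\|^2\le\tau\langle\Pi f,(I-F)\Pi f\rangle\le2\tau\langle f,(I-F)f\rangle+4\tau\|f'\|^2.$$
Expansion gives $\|f'\|^2=O(\langle f,(I-Z)f\rangle)$. So $P$ has gap $\Omega(1/\tau)$. For a suitable $T=\Theta(\tau\log n)$, every entry of $P^T$ is within $(n')^{-2}$ of $1/|X|$.

Apply Theorem 3 with $n'$ and $\eta/2$. In $O(\tau^{1-c}\log n)$ rounds we obtain a pair whose law is within $2\epsilon_0=o(\epsilon/U)$ of uniform on $X$. Draw $O(U\epsilon^{-2}\log n)=n^{o(1)}$ such pairs side by side. The number of queries is at most $n^{1/2+\eta}$.

For a uniform pair $(v,w)$ we have $\mathbb E[1/\deg(v)]=1/d_{\rm avg}$. Counting $\bot$ as $0$, Theorem 4 shows that the sample mean of $1/\deg(v)$ is $(1\pm\epsilon/10)/d_{\rm avg}$ with probability $1-O(1/n)$. Its reciprocal is the harmonic-mean estimator, which is the Smooth estimator of [9] without smoothing.

The second part of Theorem 3, applied to $p_T(x,x)$, estimates $1/(2|E|)$ to relative error $o(\epsilon)$. This gives $|E|$ and hence $|V|=2|E|/d_{\rm avg}$.

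Finally, keep each sampled $v$ with probability $1/\deg(v)$ and output the first node kept. A uniform pair would yield each node with probability $1/(2|E|)$, for a total of $1/d_{\rm avg}\geq 1/U$. The sampling error is $o(\epsilon/U)$, so the output is within $\epsilon$ of uniform. □

## 6. LOWER BOUND

We hide a graph of large diameter inside a random lift. A crawler that finds no collision cannot tell which edges lead away from the seed.

PROOF OF THEOREM 2. *The graphs.* Take a $4$-regular expander on $b=\lfloor n^{\eta/2}\rfloor$ nodes. Replace every edge by a path of $l=\lfloor\sqrt{\tau/\tau_0}\rfloor$ edges. Add loops, each counting twice, to make the result $8$-regular. Call this multigraph $H$. Every node has at least two loops, and $bl\le|H|\le n^\eta$.

Fix an original node $o$, and let $D=l\lfloor\frac12\log_4b\rfloor=\Omega(\sqrt\tau\log n)$. Only $O(l\sqrt b)$ nodes are within distance $D$ of $o$. So the set $S$ of nodes at distance more than $D$ contains at least half of $H$.

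Let $\Gamma$ be a random lift of $H$ with fibers of size $r=\lfloor n/(29|H|)\rfloor=\Omega(n^{1-\eta})$. That is, each edge of $H$ is replaced by an independent uniform permutation between the fibers of its ends. We form two simple graphs.

- $G_0$ is obtained by subdividing every edge of $\Gamma$ into three edges.
- $G_1$ is obtained from $G_0$ by giving each node of $\Gamma$ above $S$ its own $20$-clique, attached by one edge.

Both have at most $n$ nodes and maximum degree at most $20$. The average degree of $G_0$ is $8/3$, and that of $G_1$ is at least $215/19>4\cdot\frac83$. Give the nodes random names, shared between the two graphs, and put the seed above $o$.

*Relaxation time.* Write $\mathcal E(f)$ for the sum over edges of the squared differences of $f$. Call $C$ a Poincaré constant of a graph if $\sum_v(f(v)-\bar f)^2\le C\mathcal E(f)$ for all $f$, where $\bar f$ is the mean. On bounded-degree graphs the best $C$ is within a constant factor of the relaxation time.

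The graph $H$ has Poincaré constant $O(l^2)$. To see this, note that restricting $f$ to the original expander increases its energy by a factor of at most $l$. Assign each node to an end of its path. Each original node receives $O(l)$ nodes, and the squared differences between nodes and their assigned ends sum to at most $l^2\mathcal E(f)$.

By Theorem 6 and a union bound, with probability $1-O(n^{2\eta-1})$ two loops induce an expander in every fiber of $\Gamma$. The variation of $f$ within fibers is then $O(\mathcal E_\Gamma(f))$. The vector $f^*$ of fiber means satisfies $r\,\mathcal E_H(f^*)\le\mathcal E_\Gamma(f)$ by Cauchy–Schwarz. Hence $\Gamma$ has Poincaré constant $O(l^2)$.

The final subdivision and the cliques change this by a constant factor. For large $\tau_0$, both $G_0$ and $G_1$ therefore have relaxation time at most $\tau$, with probability $1-o(1)$.

*The crawler's view.* Strengthen the crawler so that a query to a node of $\Gamma$ reveals its subdivided edges in full, including their far ends. It then suffices to consider queries to nodes of $\Gamma$. The crawler behaves identically on $G_0$ and $G_1$ until it queries a node above $S$.

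Run it on $G_0$ with $Q\le n^{1/2-\eta}$ queries, revealing the permutations as they are needed. The probability that a newly revealed edge ever leads to a node already seen is $O(Q^2/r)=o(1)$. Outside this event, the run can be coupled with a run on the $8$-regular tree that covers $H$.

In the tree, the names returned are independent of which child corresponds to which half-edge of $H$. Given the whole transcript, a queried node at depth $j$ thus projects to the endpoint of a random non-backtracking walk of length $j$ from $o$. If the crawler uses $R$ rounds, then $j\le R$.

A simple random walk on the tree reaches depth $j$ within $2j$ steps with probability at least $1/2$, since its outward drift is at least $3/4$. By symmetry, its first node at that depth is uniform. So the non-backtracking walk ends in $S$ with probability at most twice the probability that the simple random walk on $H$ visits $S$ within $2R$ steps. By Theorem 5, this is at most
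$$8R\,|H|\exp\big(-D^2/(4R)\big).$$

If $R\le D^2/(12\log n)$, a union bound over the $Q$ queries shows that the crawler queries a node above $S$ with probability $o(1)$. Its outputs on $G_0$ and $G_1$ then agree with probability $1-o(1)$. No output is a $2$-approximation for both graphs. Therefore $R>D^2/(12\log n)=\Omega(\tau\log n)$. □

Since Theorem 1 was derived from Theorem 3, this also shows that the exponent $1/2$ in Theorem 3 cannot be lowered.

## 7. CONCLUSIONS

We have shown that the mixing time is not a barrier on the number of rounds of a sublinear crawler. For relaxation times between a constant and $\exp((\log n)^{1/6})$, and under the bound on $d_{\rm avg}/\epsilon$ in Theorem 1, it can be beaten by a power of $\tau$ with $n^{1/2+\eta}$ queries. With $n^{1/2-\eta}$ queries it cannot be beaten by more than a constant factor.

The graphs of Section 6 need $\Omega(\sqrt\tau\log n)$ rounds with any number of queries, so $c$ cannot exceed $1/2$. We do not know whether $n^{1/2+o(1)}$ queries suffice to approach this value. It also remains open to extend Theorem 1 to relaxation times polynomial in $n$, and to make the computation between queries sublinear.
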